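# The Devil's Staircase of Optimal Source Location in Transportation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at which installation costs the optimal number of sources in a transportation network changes. We study the model of Yeung and Wong on random $K$-regular networks, $K\ge3$, with a fraction of surplus nodes strictly between 0 and 1. We prove that the fraction of source nodes jumps at every rational value of the cost $u^2$ beyond the singlet regime. When the deficient nodes do not percolate, these jumps and the one ending the all-source phase account for the whole curve. On trees, the consumer clusters have bounded size exactly when $u^2<\sqrt{K^2-4}/(K-2)^2$, and we obtain the threshold for each size. The cavity energy functions generated by finite trees form a finite set if and only if $u^2$ is below the doublet threshold, or is rational and below this critical value.

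## 1. Introduction

In a facility location problem, the cost of installing sources competes with the cost of carrying their output to the consumers. Yeung and Wong [1, 2] studied a version with unit demands and quadratic transportation costs on random regular networks. As the installation cost $u^2$ increases, their simulations show the fraction of sources falling in steps. First comes a singlet regime, in which the consumers are isolated, and then regimes with pairs and larger clusters. The steps soon become too small to resolve, and the authors likened the curve to a Devil's staircase.

In this paper we ask for the complete list of steps. Only its beginning has been described. The thresholds for clusters of up to three consumers were calculated in [2]. A sequence of further thresholds in the doublet regime was predicted in [1]. The appendix of [2] states, without proof, that a switch occurs at each commensurate point of that regime; for $K=3$ these are the rational $u^2$ in $(2/3,1]$. The subsequent analysis by Huang, Raymond and Wong [3] concerns the singlet regime.

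We show that, in the presence of surplus nodes, *every* rational $u^2$ beyond the singlet regime is a step. In particular, the later plateaus in the simulations of [2], which have $K=3$ and 10% surplus nodes, do not survive in the thermodynamic limit.

The answer also fixes the reach of the method of [2], which relies on a finite closed set of cavity energy functions. Such sets were exhibited there in the singlet regime and at a commensurate point of the doublet regime. We determine all the costs at which the functions generated by finite trees form a finite set.

Related phenomena are known in other systems. Clusters produce a staircase in the random field Ising chain [4], and convex repulsion produces one in lattice gases and Frenkel–Kontorova chains [5, 6]. We borrow the picture of periodic phases separated by defects from the latter. The idea that finite components create a dense set of singularities comes from quantum percolation [7]. There, Salez [8] identified the singular energies by realizing every totally real algebraic integer as a tree eigenvalue. Our main theorem is a realization result of this kind for ground states, with the degree bound fixed. Thresholds of a different graph problem, discounted domination, are studied in [9].

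Section 2 defines the model and states the results. Section 3 determines the stable clusters. Sections 4 and 5 construct a tree with a transition at a prescribed rational cost, below and above the critical cost respectively. Section 6 passes to random networks, Section 7 treats the closed sets, and Section 8 concludes. Two technical lemmas are proved in the Appendix.

## 2. The Model

### 2.1. Model Formulation

Fix $K\ge3$, and write $b=K-1$ and $t=u^2>0$. The network is a uniformly random $K$-regular graph on $N$ nodes. Each node is independently *deficient* with probability $\phi_d$. Otherwise it is a *surplus* node, whose capacity we take to be unlimited.

A configuration converts a set $S$ of deficient nodes into sources. The other deficient nodes form the set $C$ of *consumers*, each of which needs a net inflow of at least 1. The energy is
$$E=\frac{t}{2}|S|+\frac12\sum_{(ij)}y_{ij}^2 ,$$
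where $y_{ij}$ is the current on the link $(ij)$. The source fraction $f_s$ counts both the surplus nodes and the nodes of $S$.

Let $A_C$ be the adjacency matrix of $C$. The optimal currents are the differences of the nonnegative potential $(K-A_C)^{-1}\mathbf 1$, extended by zero outside $C$. Hence twice the energy is
$$F(S)=t|S|+\tau(C),\qquad \tau(C)=\mathbf 1^{\mathsf T}(K-A_C)^{-1}\mathbf 1. \tag{1}$$
A *ground state* minimizes (1), and a *cluster* is a connected component of $C$.

The problem splits over the components of the set of deficient nodes. A *tree* $T$ has degrees at most $K$, and is finite unless stated otherwise. It is regarded as such a component, with all missing neighbors being surplus nodes. We write $F_T(S)$ for its cost and $F(T)$ for the minimum. We call $t$ a **transition point** if some tree has two ground states at cost $t$ with different numbers of sources.

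A *branch* is a rooted tree whose root has at most $b$ children. The empty branch represents a surplus node. As in [2], $E_X(y)$ is the minimum energy of the branch $X$ when an ancestor draws the current $y$ from its root, including the term $y^2/2$. The *cavity energy function* is $E^V_X(y)=E_X(y)-E_X(0)$. These functions form the smallest set that contains the function of a surplus node and is closed under the cavity recursion.

### 2.2. Major Results

Write $K=2\cosh\lambda$ with $\lambda>0$, and define
$$t_\infty=\frac{\sqrt{K^2-4}}{(K-2)^2},$$
$$t_n=t_\infty\Big[\tanh\Big(\Big\lfloor\tfrac{n+1}{2}\Big\rfloor\tfrac\lambda2\Big)+\tanh\Big(\Big\lceil\tfrac{n+1}{2}\Big\rceil\tfrac\lambda2\Big)-\tanh\Big((n+1)\tfrac\lambda2\Big)\Big]. \tag{2}$$
The values $t_1=1/K$ and $t_2=(K+1)/(K(K-1))$ are the ends of the singlet regime. For $K=3$ the sequence is $\frac13,\frac23,\frac{25}{21},\frac{22}{15},\frac{16}{9},\dots$, with limit $\sqrt5$. Its first three terms are the thresholds found in [2].

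**Theorem 1.** *For every $K\ge3$, the transition points are exactly $t_1$ and the rational numbers $t\ge t_2$.*

**Theorem 2.**

(a) *Let $0<\phi_d<1$, and let $t$ be a transition point. There is $\Delta>0$ such that, with probability tending to 1, the source fraction of every ground state at a cost below $t$ exceeds that of every ground state at a cost above $t$ by at least $\Delta$.*

(b) *Let $0<\phi_d\le1/(K-1)$. There are numbers $\Delta(t')>0$, indexed by the transition points, such that at every other cost $t$ the ground state source fraction converges in probability to*
$$f_s(t)=1-\phi_d+\sum_{t'>t}\Delta(t').$$

(c) *Let $0<\phi_d<1/(K-1)$ and $t^*<t_\infty$. There are $\kappa_1,\kappa_2>0$ such that $e^{-\kappa_1q}\le\Delta(t)\le e^{-\kappa_2q}$ for every rational $t\in[t_2,t^*]$ with reduced denominator $q$.*

In case (b) the cost, viewed as a function of $f_s$, is therefore a complete Devil's staircase beyond the singlet regime. It is continuous, it has a plateau at each rational height, and the plateaus have full measure.

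**Theorem 3.** *The $t_n$ increase strictly to $t_\infty$. For $t_n\le t<t_{n+1}$, the largest cluster occurring in a ground state of any tree has $n$ nodes. For $t<t_\infty$ all these clusters are paths, except for the four-node star when $K=3$ and $t\ge2$. For $t\ge t_\infty$ their sizes are unbounded.*

**Theorem 4.** *The set of cavity energy functions of all branches is finite if and only if either $t<t_2$, or $t$ is rational and $t<t_\infty$.*

## 3. The Stable Clusters

### 3.1. The Walk Expansion

Give a walk of $\ell\ge0$ steps the weight $K^{-\ell-1}$. Expanding the inverse in (1) shows that $\tau(C)$ is the total weight of the walks in $C$. Converting a consumer $v$ into a source therefore saves
$$\theta_v(C)=\tau(C)-\tau(C\setminus\{v\}),$$
the weight of the walks in $C$ that visit $v$. This saving increases with $C$.

For a rooted tree $X$, possibly infinite, we use three quantities:

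- $h(X)$, the weight of the walks starting at the root;
- $G(X)$, the weight of those that also end there;
- $\theta(X)$, the weight of the walks visiting the root.

All three vanish for the empty branch and increase under inclusion of rooted trees.

Write $X=[X_1,\dots,X_j]$ if the subtrees at the children of the root are the $X_i$. Taking a Schur complement gives
$$G=\frac1{K-\sum_iG(X_i)},\qquad h=G\Big(1+\sum_ih(X_i)\Big),\qquad \theta=\frac{h^2}{G}=\frac{\big(1+\sum_ih(X_i)\big)^2}{K-\sum_iG(X_i)}. \tag{3}$$
By induction, $G\le1/b$ for every branch.

Let $X\oplus X'$ be obtained by joining the roots of two branches by an edge. The walks using this edge have weight
$$J(X,X')=\frac{2hh'+Gh'^2+G'h^2}{1-GG'}, \tag{4}$$
which increases in each of $h,G,h',G'$. The saving at the root of $X$ in $X\oplus X'$ is $\theta(X)+J(X,X')$.

Call a tree $C$ *stable* if $\theta_v(C)\le t$ for all $v\in C$.

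**Lemma 1.**

(i) *Every cluster of a ground state is stable. Conversely, a stable tree has $S=\emptyset$ as a ground state.*

(ii) *Let $x$ be a source of a ground state of a tree, and let $x'$ be a neighbor of $x$. Cut the component of $x$ in $C\cup\{x\}$ at the edge $xx'$, into branches $X$ and $X'$ rooted at $x$ and $x'$. Here $X'$ is empty if $x'\notin C$. Then*
$$\theta(X)+J(X,X')\ge t,\qquad \theta(X')\le\theta(X). \tag{5}$$
*If the first relation is an equality, removing the source gives another ground state. If the second is, so does moving the source to $x'$.*

*Proof.* Compare the ground state with the configurations obtained by adding, removing or moving one source. For the converse in (i), use $\tau(C)-\tau(C\setminus S)\le\sum_{v\in S}\theta_v(C)$. ∎

### 3.2. The Cascade of Cluster Sizes

Let $P_n$ be the path of $n$ nodes rooted at one end, and let $P$ be the infinite ray. With $\rho=e^{-\lambda}\in(1/K,1/b)$, Eq. (3) gives
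$$G(P)=\rho<h(P)=\frac1{b-\rho}<\frac2K,\qquad \theta[P,P]=t_\infty. \tag{6}$$
Define the *forks* by $Q_0=[P_1,P_1]$ and $Q_{j+1}=[Q_j]$. Since $h(P_1)=G(P_1)=1/K$ and $P=[P]$, induction using (3) and (6) gives
$$\theta(Q_j)>\theta(P)>\theta(P_n)\qquad\text{for all } j,n. \tag{7}$$
Every branch is either some $P_n$ or contains a fork.

We also need the inverse of $k-A$ for the path $\{1,\dots,\ell-1\}$, where $k=2\cosh\mu>2$:
$$\big((k-A)^{-1}\mathbf 1\big)_x=\frac1{k-2}\Big[1-\frac{\cosh((x-\ell/2)\mu)}{\cosh(\ell\mu/2)}\Big],\qquad (k-A)^{-1}_{xx}=\frac{\sinh(x\mu)\sinh((\ell-x)\mu)}{\sinh\mu\,\sinh(\ell\mu)}. \tag{8}$$
Both expressions are smallest at the ends of the path.

*Proof of Theorem 3.* Summing (8) with $k=K$ gives
$$\tau(P_n)=\frac{n+1}{K-2}-t_\infty\tanh\frac{(n+1)\lambda}{2}.$$
The saving at the $x$-th node of $P_n$ is $\tau(P_n)-\tau(P_{x-1})-\tau(P_{n-x})$. By concavity of $\tanh$ it is largest at the middle, where it equals $t_n$. So $P_n$ is stable exactly when $t\ge t_n$. Monotonicity of the savings and (2) show that $t_n$ increases strictly to $t_\infty$.

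Any tree other than a path contains $[P_1,P_1,P_1]$. For $K\ge4$ we have $2h(P)<3/K$, so
$$\theta[P_1,P_1,P_1]>\theta[P,P]=t_\infty. \tag{9}$$
For $K=3$, the four-node star is stable exactly when $t\ge2$, and $2>t_4$. Every larger tree other than a path contains $[P_1,P_1,P_2]$, for which $\theta=338/141>\sqrt5$. Lemma 1(i) completes the proof. ∎

This already gives one direction of Theorem 1. A transition point is rational, because all values of $\tau$ are rational. For $t<t_2$ the consumers of a ground state are isolated, so
$$F_T(S)=t|T|-(t-t_1)|C|. \tag{10}$$
Thus $t_1$ is the only possible transition point below $t_2$, and a single node realizes it. It remains to realize every rational $t\ge t_2$.

## 4. The Regime of Bounded Clusters

Throughout this section $t_2\le t\le t_\infty$. We build a tree along which the cavity recursion acts as a rotation of a circle.

### 4.1. The Pivots

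For an integer $r\ge0$, put
$$z_-=\theta(P_{r+1})-\frac1K,\qquad z_+=\theta(P_{r+2})-\frac1K,\qquad \omega=z_+-z_->0,\qquad \sigma=t-\theta[P_1,P_r].$$
We use four rooted pieces. Their roots are called *pivots*, and pivots are joined to one another by edges called *links*.

| Piece | Rooted tree | Maximum number of links | Weight $w=t-\theta$ |
|---|---|---|---|
| $\mathsf T$ | $[P_1,P_r]$ | 1 | $\sigma$ |
| $\mathsf U$ | $P_{r+1}$ | 2 | $\sigma+z_+$ |
| $\mathsf V$ | $P_{r+2}$ | 2 | $\sigma+z_-$ |
| $\mathsf O$ | $P_1$ | 3 | $\sigma+z_++z_-$ |

All degrees are at most 3. The weights follow from $\theta(P_n)=\tau(P_n)-\tau(P_{n-1})$ and $\theta[P_1,P_r]=\tau(P_{r+2})-\tau(P_r)-1/K$. Likewise, $J(\mathsf U,\mathsf O)=z_+$.

We choose $r$ so that
$$t\ge\theta[P_r,P_r],\qquad 0\le\sigma\le\min\{J(\mathsf T,\mathsf O),\,J(\mathsf U,\mathsf V)\}. \tag{11}$$
Note that $\sigma\le J(\mathsf T,\mathsf O)$ means $t\le\theta[P_1,P_1,P_r]$. Three choices cover the whole interval.

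- For $t_2\le t\le t_3$, take $r=0$. Both values of $J$ in (11) equal $J(P_1,P_2)$.
- For $t_3\le t\le\theta[P_1,P_1,P_1]$, take $r=1$. Eqs. (3) and (4) give
$$J(\mathsf U,\mathsf V)-J(\mathsf T,\mathsf O)=\frac{4}{K(K-1)(K^2-3)}>0.$$
By (9), this finishes the case $K\ge4$. For $K=3$ it covers $t\le2$.
- For $K=3$ and $2\le t\le\sqrt5$, take $r=2$. Here $\theta[P_2,P_2]=16/9$ and $0<\sigma\le\sqrt5-22/15<17/21$. Both values of $J$ exceed their values for $r=1$, which are at least $17/21$.

Call $J_e$, the value of (4) for the two pieces joined by a link $e$, its *capacity*. Since every piece contains $\mathsf O$ and $\mathsf V$ contains $\mathsf U$, we have three bounds:

- a link at a piece $\mathsf T$ has capacity at least $\sigma$;
- a link at a piece $\mathsf U$ or $\mathsf V$ has capacity at least $z_+$;
- a link between $\mathsf U$ and $\mathsf V$ has capacity at least $\max(\sigma,z_+)$.

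The next lemma is a certificate of the type used in roof duality [10].

**Lemma 2.** *Consider a tree built from these pieces, with one pivot $o$ distinguished. Suppose that the links carry loads $z_e\in[0,J_e]$ with $\sum_{e\ni v}z_e=w_v$ at every pivot $v\ne o$, and that the remainder $z=w_o-\sum_{e\ni o}z_e$ is nonnegative. Let $F_0$ be the cost when $S$ is the set of all pivots. Then the ground state cost is*
$$F_0-\sum_ez_e-z .$$
*If $z=0$, each of the two color classes of the tree of pivots is the source set of a ground state.*

*Proof.* Choose a ground state with the fewest sources and, subject to this, with the least total distance from the sources to the pivots. Suppose that a source $x$ is not a pivot, and let $x'$ be its neighbor toward the pivot of its piece.

Both inequalities (5) are then strict, and $X=P_i$ with $i\le r+1$. By (7), $X'=P_{i'}$ with $i'<i$. Hence $t<\theta[P_{i-1},P_{i'}]\le\theta[P_r,P_r]$, contradicting (11). So we may restrict the sources to the pivots.

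Let $x_v=1$ if the pivot $v$ is a consumer, and $x_v=0$ otherwise. Group the walks by the pivots they visit, and discard those visiting three or more. This gives
$$F\ge F_0-\sum_vw_vx_v+\sum_{e=vv'}J_ex_vx_{v'}\ge F_0-zx_o-\sum_{e=vv'}z_e(x_v+x_{v'}-x_vx_{v'})\ge F_0-z-\sum_ez_e .$$
Equality holds throughout when the consumer pivots form the color class of $o$. If $z=0$, it also holds for the other class. ∎

### 4.2. The Rotation

We arrange pivots along a path, the *spine*. A pivot of weight $w$ that receives the load $y$ passes on the load $w-y$. Starting the spine with $\mathsf T\mathsf U$ gives the loads $\sigma$ and then $z_+$.

We now describe a *block*, which receives a load $z\in(z_-,z_+]$ and passes on a load $z'$ in the same interval. It starts with a pivot $\mathsf O$, linked sideways to a piece $\mathsf T$ with load $\sigma$. This pivot passes on
$$y=z_++z_--z\in[z_-,z_+).$$
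Let $j$ be the integer for which $z'=w_{\mathsf U}-y+j\omega$ lies in $(z_-,z_+]$.

- If $j\ge0$, continue with $\mathsf U(\mathsf V\mathsf U)^j$. The loads are $w_{\mathsf U}-y+i\omega$ and $y-i\omega$ for $0\le i\le j$. They lie between $\min(w_{\mathsf U}-y,\,w_{\mathsf U}-z')\ge0$ and $\max(y,z')\le z_+$.
- If $j<0$, continue with $\mathsf V(\mathsf U\mathsf V)^{-j-1}$. The loads are $w_{\mathsf V}-y-i\omega$ and $y+i\omega$ for $0\le i<-j$. They lie between $\min(y,z')\ge0$ and $\max(w_{\mathsf V}-y,\,w_{\mathsf V}-z')\le\sigma$.

In both cases the last load is $z'$, all capacities are respected, and the block has an even number of spine pivots. The load $z_m$ leaving the $m$-th block satisfies
$$z_m\equiv z_++m(\sigma-z_-)\pmod\omega. \tag{12}$$

Suppose that $t$ is rational, with denominator $q$. The numbers $z_\pm$ and $t-\sigma$ are rational and depend only on $K$ and $r$. Hence $z_m=z_+$ for some $m$ with $1\le m=O(q)$. After this block, close the spine with $\mathsf U\mathsf T$. Lemma 2 then applies with remainder zero.

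The spine has an even number of pivots, so it contributes equally to the two color classes. The pivots $\mathsf O$ are at even distances from one another, so the $m$ sideways pieces all belong to the same class. The two ground states therefore differ by $m$ sources.

Since $|j|$ is bounded in terms of $K$, we have proved the following.

**Proposition 1.** *Every rational $t\in[t_2,t_\infty]$ with denominator $q$ is a transition point of a tree with $O(q)$ nodes, the implied constant depending only on $K$.*

## 5. The Regime of Unbounded Clusters

Throughout this section $t>t_\infty$ is rational. The clusters can now be complicated, but long paths are stable and can be used as very weak couplings.

We proceed in three steps. We first construct a periodic chain whose ground states have period $p$. We then find a branch whose number of sources responds to a very weak signal. Finally we attach many copies of this branch to a chain, and balance their effects exactly.

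### 5.1. The Beads

Define infinite branches by $X_0=P$ and $X_{r+1}=[X_r,\dots,X_r]$, with $b$ copies. Then $X_r\subset X_{r+1}$. Write $(h_r,G_r)=(h(X_r),G(X_r))$, and put
$$\alpha_0=t_\infty,\qquad \alpha_r=\theta[\underbrace{X_{r-1},\dots,X_{r-1}}_{K-2},X_r,X_r]\quad(r\ge1).$$

A *bead of order $r$* is a rooted tree $B$ with a distinguished infinite ray from the root. Its root has at most $K-2$ children, and the branch at each child is a rooted subtree of $X_r$. The root is called a *site*.

Join the sites of infinitely many copies of $B$ in a line. Let $c_i>0$ be the weight of the walks whose visited sites are exactly $i$ given consecutive ones, and put
$$\beta_p=\sum_{i\le p}i\,c_i .$$
The following two lemmas are proved in the Appendix.

**Lemma 3.** *There are $r\ge0$, $p\ge2$ and a bead $B$ of order $r$ such that $\alpha_r<t$ and $\beta_{p-1}<t<\beta_p$.*

**Lemma 4.** *For $r\ge1$, we have $1/b\le2G_r-G_{r-1}$ and $\sqrt{\theta(X_r)/b}\le2h_r-h_{r-1}$.*

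Fix $r,p,B$ as in Lemma 3. Truncate $B$ at a large depth $n$, and call the end of the distinguished ray the *tip*. An *assembly* is any subtree of a tree built from truncated beads by joining sites to sites and tips to tips. Each site is joined to at most two other sites, and each tip to at most one other tip.

Only nodes of depth at most $r$ in their bead can have degree 3 or more. Every node of an assembly is thus within $r+1$ steps of a node of degree less than $K$. A random walk that crosses each edge with probability $1/K$, and is otherwise killed, therefore survives $\ell$ steps with uniformly exponentially small probability. Splitting a walk at a visit to a given node shows that
$$\text{the walks through a given node with at least $\ell$ steps have weight at most }\varepsilon(\ell), \tag{13}$$
where $\varepsilon(\ell)\to0$ depends only on $K$ and $r$. The same bound holds for untruncated beads. Below, $o(1)$ refers to $n\to\infty$ and is uniform over all assemblies.

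**Lemma 5.** *For large $n$, every source in every ground state of every assembly is a site.*

*Proof.* Fix $R$ with $t_\infty+\varepsilon(R)<t$. Suppose that a source $x$ is not a site. Apply Lemma 1(ii), with $x'$ the parent of $x$ in its bead.

If $X\oplus X'$ had no node of degree at least 3 within distance $R$ of $x$, the saving at $x$ would be at most $t_\infty+\varepsilon(R)<t$. So such a node exists, and for large $n$ the depth of $x$ is at most $R+r$. Down to depth $n-R-r$, the branch $X$ is then a subtree of $X_r$. By (13), the values of $h$, $G$ and $\theta$ for $X$ exceed those for $X_r$ by at most $o(1)$.

If $r=0$, the node of degree at least 3 lies in $X'$. Then $X'$ contains a fork $Q_j$ with $j<R$. By (7), $\theta(X')>\theta(X)$ for large $n$, contradicting (5).

If $r\ge1$, then (5) and $G(X')\le1/b$ give
$$h(X')^2=\theta(X')G(X')\le\theta(X_r)/b+o(1).$$
Using (3) and then Lemma 4, we obtain
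$$\theta(X)+J(X,X')\le\frac{(1+bh_{r-1}+h(X'))^2}{K-bG_{r-1}-G(X')}+o(1)\le\alpha_r+o(1)<t .$$
This again contradicts (5). ∎

### 5.2. The Periodic Chains

A *plain chain* consists of truncated beads whose sites $1,\dots,L-1$ are joined in a line. We use two branches, each rooted at a tip:

- $Y_0$ is the component of the tip in a truncated bead with its site removed;
- $Y_1$ is the plain chain of $p-1$ beads, rooted at the tip of its first bead.

Thus $Y_0\subset Y_1$. A *capped chain* is a plain chain with a copy of $Y_0$ joined to every tip.

Each of the two kinds of chain has its own coefficients $c_i$ and $\beta_i$. By (13), these converge to the coefficients of $B$ as $n\to\infty$.

Let $S$ be a set of sites. The intervals between consecutive points of $S\cup\{0,L\}$ are its *gaps*. A gap of length $\ell$ is *regular* if $\ell=p$, and *irregular* otherwise. Up to a constant, the cost of $S$ is the sum over its gaps of
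$$V(\ell)=t+\sum_{i<\ell}(\ell-i)c_i .$$
The gap lengths add up to $L$, so we may subtract a linear function from $V$:
$$F(S)=\text{const}+\sum_{\text{gaps}}\delta(\ell),\qquad \delta(\ell)=V(\ell)-\frac{\ell}{p}V(p). \tag{14}$$
The function $\delta$ is convex, and
$$\delta(p)=0,\qquad \delta(p-1)=\frac{t-\beta_{p-1}}p,\qquad \delta(p+1)=\frac{\beta_p-t}p .$$
For each kind of chain, choose $s\in\{-1,1\}$ to minimize $\delta(p+s)$, and call the minimum $\delta_*$. Every irregular gap costs at least $\delta_*$, and $\delta_*$ stays bounded away from zero as $n\to\infty$.

If $Y_1$ is joined by its root to the rest of an assembly, the saving at any of its sites is at most $\beta_{p-1}+o(1)<t$. We now fix $n$ so large that this bound and Lemma 5 hold, and that $\delta_*\ge8\varepsilon(n)$ for both kinds of chain. An attached copy of $Y_0$ or $Y_1$ then contains no source in any ground state.

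For the rest of this section we suppose that $t$ is **not** a transition point, and seek a contradiction. Every tree $T$ then has a well-defined number $\nu(T)$ of sources in its ground states.

### 5.3. The Sensitive Branch

**Lemma 6.** *There is an assembly $Z$, rooted at a tip, with $\nu(Y_0\oplus Z)\ne\nu(Y_1\oplus Z)$.*

*Proof.* We use a capped chain, with its values of $s$ and $\delta_*$. Choose its length $L$ and a set $I$ of sites as follows. The set $I$ consists of $p+1$ groups of $M$ sites. All its gaps are regular, except for $p$ gaps of length $p+s$ separating the groups.

Then $p$ divides $L$. By (14), the ground state of the capped chain has only regular gaps, and therefore has $|I|+s$ sources.

Now enlarge the caps at the sites of $I$ from $Y_0$ to $Y_1$. The ground states still have sources only at the sites of the main chain. The new walks that avoid these sites add a constant to the cost. The other new walks all visit $I$. They add nothing when $I\subseteq S$, and they add at least some $\eta>0$ for each consumer in $I$, where $\eta$ does not depend on $M$.

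Take $M\eta\ge p\delta_*$, and omit the constants. The configuration $I$ costs $p\delta_*$. Any other configuration falls into one of two cases.

- It misses a whole group, and then costs at least $M\eta$.
- It meets every group. Consecutive groups have different residues modulo $p$, so it has at least $p$ irregular gaps.

Hence $I$ is a ground state, and $\nu$ has changed from $|I|+s$ to $|I|$.

Enlarge the caps one at a time. At some step $\nu$ changes. Let $Z$ be the whole tree at that step, with the cap being enlarged removed. ∎

For $W=Z$ or $W=P_1$ (a single tip), and for a branch $Y$, define
$$\psi_W(Y)=\min_{S'\subseteq W}\big\{F_W(S')+J(Y,W_{S'})\big\}.$$
Here $W_{S'}$ is the cluster of the root, which is empty if the root is in $S'$. This is the optimal extra cost of attaching $W$ to a cluster $Y$. It is nondecreasing in $h(Y)$ and $G(Y)$. For $Y=Y_0$ and $Y=Y_1$, the minimizers are exactly the ground states of $Y\oplus W$.

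Define the *charges*
$$a=\psi_Z(Y_1)-\psi_Z(Y_0),\qquad a'=\psi_{P_1}(Y_1)-\psi_{P_1}(Y_0).$$
They are rational, because $t$ is. They also satisfy
$$0<a,a'\le\varepsilon(n). \tag{15}$$
For the lower bound, take a minimizer for $Y_1$. By Lemma 5 its root cluster is nonempty, so replacing $Y_1$ by $Y_0$ strictly lowers $J$. For the upper bound, take a minimizer for $Y_0$. The walks added by passing to $Y_1$ visit both the tip and its site, so (13) applies.

### 5.4. The Exact Balance

We write a sequence of *marks*, each equal to $Z$ or $P_1$. Start with $d=0$. If $d\ge a$, write $Z$ and subtract $a$ from $d$. Otherwise write $P_1$ and add $a'$.

This is the rotation by $a'$ on $[0,a+a')$. Since $a/a'$ is rational, $d$ returns to 0, and we stop there. The sequence contains $m\ge1$ marks $Z$, and the two kinds of mark have the same total charge $\Sigma=ma$. By (15), it has two further properties.

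- (A) In every initial segment, the total charge of the marks $P_1$ is at least that of the marks $Z$.
- (B) In every segment, the two totals differ by at most $2\varepsilon(n)$.

Now take a plain chain, with its values of $s$ and $\delta_*$, and with $L\equiv s\pmod p$. Attach the marks in order to tips of this chain. Put each $Z$ at a site congruent to $0$, and each $P_1$ at a site congruent to $s$. Keep the marked sites at distance at least $2p$ from one another and from $0$ and $L$. The result is an assembly.

In a ground state, all sources are sites by Lemma 5. Every gap of the main chain is shorter than $2p$, since otherwise it would contain a site with saving at least $\beta_p>t$. It is therefore enough to consider such configurations.

Each gap then contains at most one marked site, so the attachments can be optimized independently. Up to a constant, the cost is (14) plus a payment
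$$\psi_W(Y)-\psi_W(Y_0)\ge0$$
for each mark $W$. Here $Y$ is the cluster of the plain chain that contains the marked tip, rooted at that tip. The payments have three properties.

1. A mark whose site is a source pays nothing.
2. A mark whose site is the first or last consumer site of a regular gap pays exactly its charge.
3. A mark whose site is any consumer in a gap of length at least $p$ pays at least its charge.

The first two hold because $Y=Y_0$ and $Y=Y_1$ respectively. For the third, eliminate all nodes of the cluster other than its sites. This leaves the matrix $k-A$ of a path, with a constant $k>2$, and a constant demand. By (8), the values $h_{\rm site}$ and $G_{\rm site}$ at the marked site are at least those at an end of the gap. By inclusion, these are at least the values at an end of a regular gap. Finally,
$$h(Y)=h(Y_0)+\pi h_{\rm site},\qquad G(Y)=G(Y_0)+\pi^2G_{\rm site},$$
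where $\pi$ is the probability that the killed walk from the tip reaches its site. Thus $h(Y)\ge h(Y_1)$ and $G(Y)\ge G(Y_1)$, as required.

We claim that the cost is always at least $\delta_*+\Sigma$. Let $g$ be the number of irregular gaps. Since $p$ does not divide $L$, we have $g\ge1$.

*Suppose that $g=1$.* Let $x$ be the left end of the irregular gap. The sources up to $x$ are congruent to $0$, and the later ones to $s$. If this gap is shorter than $p$, its length is $1$ or $p-1$ according as $s=1$ or $s=-1$, and its interior contains no marked site.

Thus every mark $P_1$ up to $x$, and every mark $Z$ after $x$, pays at least its charge. By (A), the payments add up to at least $\Sigma$.

*Suppose that $g\ge2$.* Removing the interiors of the irregular gaps leaves $g+1$ stretches. Within a stretch all sources have the same residue, so all marks of one of the two kinds pay at least their charges. By (B), the stretch pays at least the total charge of its marks $Z$, less $2\varepsilon(n)$. Each irregular gap contains at most one mark, of charge at most $\varepsilon(n)$. The cost is therefore at least
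$$g\delta_*+\Sigma-(3g+2)\varepsilon(n)\ge\delta_*+\Sigma,$$
since $\delta_*\ge8\varepsilon(n)$. This proves the claim.

Two configurations attain this bound. Each has a single irregular gap, of length $p+s$.

- If this gap comes last, the sites marked $Z$ are sources, and each mark $P_1$ pays exactly $a'$.
- If it comes first, the sites marked $P_1$ are sources, and each mark $Z$ pays exactly $a$.

Both are therefore ground states, and they have equally many sources on the main chain. Each copy of $Z$ contains $\nu(Y_0\oplus Z)$ sources in the first and $\nu(Y_1\oplus Z)$ in the second. The marks $P_1$ are never sources. By Lemma 6 the totals differ, which is the desired contradiction.

Together with Proposition 1 and the end of Section 3, this proves Theorem 1. ∎

## 6. The Staircase in Random Networks

*Proof of Theorem 2.* Let $\mathcal T$ be the deficient component of the origin in the infinite $K$-regular tree. It is empty if the origin is a surplus node. For every finite tree $T$,
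$$\mathbb P(\mathcal T\cong T)\ge\phi_d^{|T|}(1-\phi_d)^{K|T|}. \tag{16}$$
Random regular graphs converge locally to the regular tree, and the capacities are independent. Hence the fraction of nodes in components isomorphic to $T$ converges in probability to $\mathbb P(\mathcal T\cong T)$.

(a) Let $T$ realize the transition point $t$. By (16), with probability tending to 1 the network has at least $\Delta N$ components isomorphic to $T$, for some $\Delta>0$. Switching all of them gives two ground states at $t$ whose numbers of sources differ by at least $\Delta N$.

The minimum cost is a concave function of $t$, and $|S|$ is a supporting slope for each ground state $S$. So a ground state at a smaller cost has at least as many sources as both of these, and one at a larger cost has at most as many as both.

(b) For $\phi_d\le1/b$, the component $\mathcal T$ is almost surely finite. Hence all but an arbitrarily small fraction of the deficient nodes lie in tree components of bounded size. If $t$ is not a transition point, it follows that
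$$f_s(t)=1-\phi_d+\mathbb E\big[\nu(\mathcal T)/|\mathcal T|\big],$$
with the ratio read as zero when $\mathcal T$ is empty.

For each tree, $\nu$ is a nonincreasing step function of $t$. It vanishes for large $t$ and jumps only at transition points. Let $\Delta(t')$ be the expected jump of $\nu(\mathcal T)/|\mathcal T|$ at $t'$. This is positive by (16), and exchanging the nonnegative sums gives the stated formula.

(c) The lower bound follows from (16) and Proposition 1. For the upper bound, Theorem 3 shows that only finitely many trees are stable at costs up to $t^*$. Let $D$ be a common denominator of their values of $\tau$.

If two ground states of $T$ at $t$ differ by $j\ne0$ sources, then $jtD$ is an integer. Hence $|T|\ge|j|\ge q/D$, and
$$\Delta(t)\le\mathbb P(|\mathcal T|\ge q/D).$$
This is exponentially small in $q$, because the branching process is subcritical. ∎

## 7. Closed Sets of Cavity Energy Functions

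*Proof of Theorem 4.* Let $X=[X_1,\dots,X_b]$, where empty branches are allowed. The root is either a source or a consumer. In the second case we maximize the dual of the transportation problem over the nonnegative potential of the root. This gives
$$2E_X(y)=y^2+\min\Bigg\{t+\sum_iF(X_i),\ \min_{S_1,\dots,S_b}\Bigg[\sum_iF_{X_i}(S_i)+\frac{\big(1+y+\sum_ih(C_i)\big)_+^2}{b-\sum_iG(C_i)}\Bigg]\Bigg\}, \tag{17}$$
where $C_i$ is the cluster of the root of $X_i$ under $S_i$.

Adding a suitable source to an unstable cluster of $X_i$ lowers $F_{X_i}$, and does not increase $h(C_i)$ or $G(C_i)$. So only configurations with stable clusters matter in (17).

*The finite cases.* Let $t<t_\infty$, so that there are finitely many stable rooted trees $C$, including the empty one. For a branch $X$, let $d_X(C)$ be the least value of $F_X(S)-F(X)$ over configurations with stable clusters and with root cluster isomorphic to $C$. Put $d_X(C)=\infty$ if there are none. By (17), the tables $d_{X_i}$ of the children determine $E^V_X$.

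The finite entries are uniformly bounded. Indeed, starting from a ground state, we can make the nodes of $C$ consumers and their neighbors sources, or make the root a source if $C$ is empty. The other clusters only shrink, and the cost rises by at most $\tau(C)+t(K|C|+1)$.

If $t$ is rational, the finite entries have a common denominator. If $t<t_2$, they are integer multiples of $t-t_1$ by (10). In either case there are finitely many tables, and hence finitely many functions.

*The case $t\ge t_\infty$.* Every saving in $P_n$ is strictly below $t$, so its only ground state is $S=\emptyset$. Thus $E^V_{P_n}$ has its unique minimum at $y=-h(P_n)$. These values are distinct for distinct $n$.

*The case of irrational $t\in(t_2,t_\infty)$.* We have
$$F(X)=2\min_yE_X(y),\qquad F(X\oplus P_1)=2\min_y\Big[E_X(y)+E_{P_1}(-y)-\frac{y^2}2\Big].$$
Hence $E^V_X$ determines $F(X\oplus P_1)-F(X)$.

Let $W_m$ be the tree of Section 4.2 that consists of $\mathsf T\mathsf U$ and $m$ blocks, rooted at its last spine pivot. Lemma 2 applies to $W_m$ with remainder $z_m$. It also applies to $W_m\oplus\mathsf O$, with load $z_m$ on the new link and remainder $w_{\mathsf O}-z_m\ge0$. Therefore
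$$F(W_m\oplus P_1)-F(W_m)=t-(w_{\mathsf O}-z_m)=\frac1K+z_m .$$
The rotation (12) is irrational, so these values are all distinct. ∎

## 8. Conclusion

We have found all the transition points of the source location problem on trees, for every $K\ge3$. For $0<\phi_d<1$, each of them is a jump of the source fraction in large random networks, whether or not the network is glassy. Up to the percolation threshold of the deficient nodes, they give the entire staircase. Beyond the singlet regime, a finite closed set containing the function of a surplus node exists exactly at the rational costs below $t_\infty$.

Two questions are not settled here. Above the percolation threshold, the giant deficient component might add a continuous part to the staircase, or jumps at irrational costs. At $\phi_d=1$ there are no finite components in the limit, and our argument does not locate the jumps.

## Appendix. The Choice of the Bead

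*Proof of Lemma 3.* For a bead $B$, let $\Theta(B)=\lim_p\beta_p$. This is the saving at a site of the two-sided infinite chain.

Let $B_0$ be a single node, so that $\Theta(B_0)=t_\infty$. Define $B_1,B_2,\dots$ by replacing the $K-2$ branches at the root, one at a time, first by $X_0$, then by $X_1$, and so on. The chains contain ever larger balls of the $K$-regular tree, so $\Theta(B_i)\to\infty$.

Let $i\ge1$ be the first index with $\Theta(B_i)>t$, and let $X_r$ be the branch inserted at that step. All $K-2$ branches of $B_{i-1}$ contain $X_{r-1}$, where $X_{-1}$ is empty.

The one-sided infinite chain of $B_{i-1}$, rooted at its first site, contains $X_0$. If it contains $X_j$ with $j<r$, then it contains $X_{j+1}$, because every child of its root carries a copy of $X_j$. Hence it contains $X_r$.

The two-sided chain of $B_{i-1}$ therefore contains $B_i$. If $r\ge1$, it also properly contains the tree defining $\alpha_r$. Since $\Theta(B_{i-1})\le t$, we obtain
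$$\alpha_r<t,\qquad \beta_1(B_i)=\theta(B_i)\le t<\Theta(B_i).$$
So $\beta_{p-1}\le t<\beta_p$ for some $p\ge2$.

It remains to make the first inequality strict. If the bead has two distinct infinite rays, cut a nondistinguished one at a large depth. This strictly lowers $\beta_{p-1}$ and changes $\beta_p$ arbitrarily little, which suffices. The only bead in the sequence with just one ray is $B_1=[P]$. If $i=1$, there are three cases.

- If $K\ge4$, use $B_2=[P,P]$ instead. It has order 0 and two rays, and $\beta_1=t_\infty<t<\Theta(B_2)$.
- If $K=3$ and $t>\alpha_1$, use $B_2=[X_1]$ instead. It has order 1 and two rays, and $\beta_1\le\alpha_1<t<\Theta(B_2)$.
- If $K=3$ and $t\le\alpha_1$, keep $B_1$. Put $\varphi=(1+\sqrt5)/2$. Eq. (3) gives $\alpha_1=(2+\varphi)^2/(\varphi^2-2/\sqrt5)<8$.

In the last case, eliminating the rays gives the demand $\varphi$ and the diagonal entry $\varphi^2$ at each site. Let $\tau_j$ be the weight of the walks that meet a site in a chain of $j$ beads. Then $\tau_j=\varphi^2\,\mathbf 1^{\mathsf T}(\varphi^2-A_{P_j})^{-1}\mathbf 1$, so
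$$\tau_1=1,\qquad \tau_2=1+\sqrt5,\qquad \tau_3=\frac{8+5\sqrt5}3,\qquad \tau_4=\frac{9+5\sqrt5}2 .$$
Since $\beta_j=j\tau_j-(j+1)\tau_{j-1}$, with $\tau_0=0$, we find
$$\beta_1=1,\qquad \beta_2=2\sqrt5-1,\qquad \beta_3=4+\sqrt5,\qquad \beta_4=\frac{14+5\sqrt5}3>8 .$$
Thus no $\beta_j$ equals the rational number $t\in(\sqrt5,8)$. ∎

*Proof of Lemma 4.* Put $e=1/b-G_{r-1}\ge0$. Eq. (3) gives
$$G_r=\frac1{b(1+e)},\qquad \frac1b-G_r=eG_r\le\frac e2,\qquad h_r-h_{r-1}=\frac1b-eh_r .$$
The middle relation is equivalent to the first assertion of the lemma.

By (6), $1/b-G_0<1/6$ and $bh_0<2$. Iterating the relations above gives $e\le2^{1-r}/6$ and $bh_r\le r+2$. Hence
$$3b\,e\,h_r\le(r+2)2^{-r}<2,$$
so that $h_r-h_{r-1}\ge eh_r/2$. Finally,
$$\sqrt{\theta(X_r)/b}=h_r\sqrt{1+e}\le h_r+\frac{eh_r}2\le2h_r-h_{r-1}. \qquad ∎$$
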